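\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of robust prescribed-time coordination of single-integrator cooperative-antagonistic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the prescribed-time coordination theorems of Zhu, Wu, Guan, Liu, Chen, and Zheng for single-integrator cooperative-antagonistic networks under arbitrary fixed signed digraphs, without and with bounded disturbances. First, the row sums of the shifted Laplacian and a change of time show that the nominal network comes to rest by the prescribed instant. Then, one maximum principle describes all rest states. Stability, bipartite consensus, interval bipartite consensus, and bipartite containment follow together, each under its original graph condition, with no Lyapunov matrix and no block decomposition of the Laplacian. For disturbances whose bound is smaller than the switching gain, the proof also gives the terminal state of the sliding mode protocol and shows that it does not depend on the disturbances. Two exactly solved examples illustrate the results.
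\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{I}{n} a cooperative-antagonistic network (CAN), each agent is drawn toward the states of some neighbors and toward the negatives of the states of others. The interactions form a signed digraph, which determines the collective behavior. Altafini \cite{altafini} showed that a strongly connected, sign-symmetric network polarizes if it is structurally balanced and tends to zero otherwise. Weaker connectivity leads to interval bipartite consensus \cite{interval} and bipartite containment \cite{containment}.

These asymptotic results have been approached through gauge transformations to unsigned networks \cite{altafini,pmc}, a lifting to twice as many agents \cite{hendrickx}, and explicit null vectors of the Laplacian \cite{du}. A recent treatment of several leader groups \cite{sfd}, for unweighted sign-symmetric digraphs, determines the ranks and Jordan structure of edge Laplacians according to the types of the groups.

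Faster convergence has been pursued through finite-time \cite{finite}, fixed-time \cite{fixed}, and prescribed-time \cite{gong} protocols. In the last class the designer chooses the settling time. Building on the time-varying gain of Wang \emph{et al.} \cite{wang}, Zhu \emph{et al.} \cite{zhu} established prescribed-time coordination for all sign patterns, and added a sliding mode term to reject bounded disturbances. Their analysis treats three connectivity classes separately. Its nominal part uses nine lemmas and seven quadratic Lyapunov functions, built from positive left null vectors, diagonal stability of $H$-matrices, and Schur complements.

It is well known that a diverging gain can be viewed as a change of time \cite{yucelen,arabi,bingol}. This observation reduces the nominal theorems of \cite{zhu} to the asymptotic theory, but it leaves the graph analysis to be imported from there. The aim of this article is to make that part short as well. Its contributions are as follows.
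\begin{enumerate}
\item Theorems 1--6 of \cite{zhu} are derived, under their original assumptions, from two lemmas of one paragraph each. The first shows that a limit exists and uses no graph structure. The second locates the limit and uses no dynamics. In this order, there is no need to find the multiplicity of the zero eigenvalue, to prove that any block of the Laplacian is stable, or to invert the follower block. No consensus theorem, signed or unsigned, is invoked.
\item The terminal state is identified for both protocols. Under the sliding mode protocol it is the same for all admissible disturbances. On each balanced leader group, its modulus is positive exactly when the initial data avoid a hyperplane.
\end{enumerate}

The individual tools are classical, and the simplification lies in how they are combined. In Lemma \ref{lem1}, the location of the eigenvalues is Gershgorin's, as used in \cite{altafini}, and the norm bound is the static case of \cite[Lemma 3]{pmc}. Excluding polynomial growth by boundedness is familiar from Markov chains. Lemma \ref{lem2} adapts the largest-entry argument for diagonally dominant matrices \cite{taussky}; see \cite{veerman} for unsigned Laplacians. The protocols and the reaching estimate in Proposition \ref{prop2} are those of \cite{zhu}.

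Section \ref{sec2} contains the two lemmas and the problem statement, and Section \ref{sec3} proves the theorems. Examples follow in Section \ref{sec4} and conclusions in Section \ref{sec5}.

\textit{Notations}: We write $\mathcal I_N=\{1,\dots,N\}$, $I$ for the identity matrix, and $1_N$ for the vector of ones. The entries of a vector $Y$ are $y_k$, and $\|Y\|=\max_k|y_k|$. The induced matrix norm $\|\cdot\|$ is the largest absolute row sum.

\section{Preliminaries and Problem Statement}\label{sec2}

\subsection{Basic Concepts of Signed Graphs}

A signed digraph $\mathcal G$ on $\mathcal I_N$ is specified by real weights $w_{kl}$ with $w_{kk}=0$. It has an edge from $l$ to $k$ when $l$ belongs to $\mathcal N_k=\{l:w_{kl}\ne0\}$. Its Laplacian $L$ has diagonal entries $D_k=\sum_l|w_{kl}|$ and off-diagonal entries $-w_{kl}$, so that
\begin{equation}\label{eq:L}
(LY)_k=\sum_{l\in\mathcal N_k}|w_{kl}|\bigl(y_k-\sign(w_{kl})y_l\bigr).
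\end{equation}
The digraph is \emph{quasi-strongly connected} if some node, called a root, has a directed path to every other node. It is \emph{strongly connected} if every node is a root.

A set $S$ of nodes is \emph{structurally balanced} if it has a \emph{signature}, that is, signs $g_k\in\{\pm1\}$, $k\in S$, with
\begin{equation}\label{eq:g}
g_k=\sign(w_{kl})g_l\quad\text{for all }k,l\in S\text{ with }w_{kl}\ne0.
\end{equation}
The two sign classes form the usual bipartition. Otherwise $S$ is \emph{structurally unbalanced}.

Call a nonempty set $S$ \emph{closed} if $\mathcal N_k\subseteq S$ for all $k\in S$. A \emph{closed strong component} (CSC) is a closed set that induces a strongly connected subgraph. The smallest closed set containing $k$ consists of $k$ and the nodes with a path to $k$. Hence the CSCs are exactly the minimal closed sets. In particular, they are disjoint, and every closed set contains one. A root lies in every closed set, so a quasi-strongly connected digraph has just one CSC.

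The nodes in CSCs are the \emph{leaders}, and their set is denoted by $\mathcal L$. The other nodes are the \emph{followers}.

\subsection{Useful Lemmas}

Both lemmas hold for every signed digraph.

\begin{lemma}\label{lem1}
The limit $\Pi=\lim_{s\to\infty}e^{-sL}$ exists, and $L\Pi=\Pi L=0$.
\end{lemma}
\begin{proof}
Fix $c>\max_kD_k$. Each row of $cI-L$ has absolute sum $(c-D_k)+D_k=c$. Therefore
\[
\|e^{-sL}\|\le e^{-cs}e^{s\|cI-L\|}=1,\qquad s\ge0,
\]
and each eigenvalue $\lambda$ of $L$ satisfies $|c-\lambda|\le c$, so that $\lambda=0$ or $\operatorname{Re}\lambda>0$. As for any matrix exponential, each entry of $e^{-sL}$ is a sum $\sum_\lambda q_\lambda(s)e^{-\lambda s}$ over the eigenvalues, with polynomials $q_\lambda$. The terms with $\lambda\ne0$ tend to zero, as do their derivatives. The polynomial $q_0$, if present, is thus bounded on $[0,\infty)$ and hence constant. So $e^{-sL}$ converges, and its derivative $-Le^{-sL}=-e^{-sL}L$ tends to zero.
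\end{proof}

\begin{lemma}\label{lem2}
If $LY=0$, then
\begin{enumerate}
\item $|y_k|$ is constant on each CSC, and is zero on each structurally unbalanced CSC;
\item $\|Y\|=\max_{k\in\mathcal L}|y_k|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be closed, and let $S^*$ consist of the nodes of $S$ at which $|y_k|$ attains its maximum over $S$. For $k\in S^*$, every term of
\[
0=y_k(LY)_k=\sum_{l\in\mathcal N_k}|w_{kl}|\bigl(y_k^2-\sign(w_{kl})y_ky_l\bigr)
\]
is nonnegative, so every term vanishes. Thus
\begin{equation}\label{eq:edge}
y_k=\sign(w_{kl})y_l,\qquad k\in S^*,\ l\in\mathcal N_k
\end{equation}
(if $y_k=0$, this holds because $Y$ vanishes on $S$). In particular, $S^*$ is closed. If $S$ is a CSC, minimality gives $S^*=S$, and unless $Y$ vanishes on $S$, \eqref{eq:edge} makes $g_k=\sign(y_k)$ a signature of $S$. This proves 1). If $S=\mathcal I_N$, the closed set $S^*$ contains a CSC, which proves 2).
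\end{proof}

\subsection{Problem Statement}

The agents have scalar states, interact over a fixed signed digraph $\mathcal G$, and obey
\begin{equation}\label{eq:can}
\dot x_k=u_k+d_k(t),\qquad k\in\mathcal I_N,
\end{equation}
where $u_k$ is the input and $d_k$ is a measurable disturbance with $|d_k(t)|\le\delta<\infty$. The CAN is \emph{nominal} if all $d_k$ vanish. Put $X=[x_1,\dots,x_N]^{\rm T}$.

The gains below diverge at prescribed instants. As in \cite{zhu}, solutions are continuous on $[0,\infty)$. Away from those instants they are locally absolutely continuous and satisfy the equations almost everywhere. In the sliding mode term, $\sign(0)$ may take any value in $[-1,1]$, which covers all Filippov solutions.

\begin{definition}\label{def1}
The CAN \emph{settles at $X^*$ in time $T$} if $\lim_{t\to T}X(t)=X^*$ and $X(t)=X^*$ for all $t\ge T$. It then achieves prescribed-time
\begin{enumerate}
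\item \emph{stability}, if $X^*=0$;
\item \emph{bipartite consensus}, if all $|x_k^*|$ are equal;
\item \emph{interval bipartite consensus}, if $|x_k^*|$ has a common value on $\mathcal L$ and is at most that value at the followers;
\item \emph{bipartite containment}, if $|x_k^*|$ is constant on each structurally balanced CSC, zero on each structurally unbalanced CSC, and at most $\max_{l\in\mathcal L}|x_l^*|$ at the followers.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem1}
These properties imply those in \cite[Definitions 2--5]{zhu}, with one qualification. The common modulus is written there as a positive number. That cannot hold for all initial data, since $X\equiv0$ is a nominal solution, and the proofs in \cite{zhu} give only a nonnegative modulus. We prove the statements for all initial data and also determine when the modulus is positive.
\end{remark}

\section{Main Results}\label{sec3}

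Fix $\kappa>0$. For $T>0$, let
\[
h_T(t)=\begin{cases}\kappa/(T-t),&0\le t<T,\\ 0,&t\ge T.\end{cases}
\]
This is the ratio $\dot\varphi/\varphi$ of \cite{zhu}, where $\varphi=T^\kappa/(T-t)^\kappa$ for $t<T$ and $\varphi=1$ afterwards.

\subsection{Prescribed-time coordination without disturbances}

Let $\rho(t)=\rho_1+\rho_2h_T(t)$ with $\rho_1,\rho_2>0$. The nominal protocol is $u_k=u_k^{nom}$, where
\begin{equation}\label{eq:nom}
\begin{split}
u_k^{nom}&=\rho(t)\sum_{l\in\mathcal N_k}w_{kl}\bigl[x_l-\sign(w_{kl})x_k\bigr]\\
&=-\rho(t)(LX)_k.
\end{split}
\end{equation}

\begin{proposition}\label{prop1}
If $0\le t_0<T$ and $\dot X=-\rho(t)LX$ for $t>t_0$, then $X$ settles at $\Pi X(t_0)$ in time $T$.
\end{proposition}
\begin{proof}
On $[t_0,T)$ the unique solution is $X(t)=e^{-s(t)L}X(t_0)$, where
\[
s(t)=\int_{t_0}^t\rho(\tau)\,d\tau=\rho_1(t-t_0)+\rho_2\kappa\ln\frac{T-t_0}{T-t}.
\]
As $t\uparrow T$, we have $s(t)\to\infty$, so Lemma \ref{lem1} and continuity give $X(T)=\Pi X(t_0)$. For $t\ge T$, we get $X(t)=e^{-\rho_1(t-T)L}X(T)=X(T)$, because $L\Pi=0$.
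\end{proof}

\begin{theorem}\label{thm1}
Let $\mathcal G$ be any fixed signed digraph, and put $Z=X(0)$. Under \eqref{eq:nom}, the nominal CAN settles at $X^*=\Pi Z$ in time $T$. It achieves prescribed-time
\begin{enumerate}
\item bipartite containment, in all cases;
\item interval bipartite consensus, if $\mathcal G$ is quasi-strongly connected and $\mathcal L$ is structurally balanced;
\item bipartite consensus, if $\mathcal G$ is strongly connected and structurally balanced;
\item stability, if every CSC is structurally unbalanced.
\end{enumerate}
For each structurally balanced CSC, the common modulus is positive exactly when $Z$ lies outside a certain hyperplane.
\end{theorem}
\begin{proof}
Proposition \ref{prop1} gives settling at $X^*=\Pi Z$. Since $LX^*=0$, Lemma \ref{lem2} applies to $X^*$, and its conclusion is 1). In 2), $\mathcal L$ is the only CSC, and in 3), $\mathcal I_N$ is the only CSC, so both are instances of 1). In 4), all leaders are at zero, and hence $\|X^*\|=0$.

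For the last assertion, let $C$ be a CSC with signature $g$, and fix $k\in C$. The agents in $C$ evolve independently of the rest. By \eqref{eq:L} and \eqref{eq:g}, they remain at $g$ if they start there. So the linear functional $Z\mapsto(\Pi Z)_k$ is not zero, and its kernel is the required hyperplane.
\end{proof}

\begin{remark}
Items 3), 2), and 1) give the first parts of Theorems 1, 2, and 3 of \cite{zhu}, respectively. Item 4) gives all three second parts. The proof of Lemma \ref{lem1} also shows that $\|e^{-sL}-\Pi\|\le Me^{-\alpha s}$ for some $M,\alpha>0$ depending only on $L$. Thus, for $t<T$,
\[
\|X(t)-X^*\|\le Me^{-\alpha\rho_1t}(1-t/T)^{\alpha\rho_2\kappa}\|X(0)\|,
\]
which has the same form as the decay estimates in \cite{zhu}.
\end{remark}

The special cases in \cite[Corollaries 1--5]{zhu} follow from Theorem \ref{thm1} and the next statement.

\begin{corollary}\label{cor1}
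The terminal state $X^*=\Pi Z$ has the following properties.
\begin{enumerate}
\item If $\mathcal G$ is quasi-strongly connected and has a signature $g$, then $X^*=ag$ for a scalar $a$. If $\mathcal G$ is also undirected, meaning $w_{kl}=w_{lk}$, then $a=g^{\rm T}Z/N$.
\item If all edge weights are positive, then $X^*$ is constant on each CSC, and the followers' terminal states lie in the convex hull of those of the leaders.
\end{enumerate}
\end{corollary}
\begin{proof}
1) We have $Lg=0$. Choose $a$ so that $X^*-ag$ vanishes at one leader. By Lemma \ref{lem2}, it vanishes on the only CSC and then everywhere. If $L$ is symmetric, then $g^{\rm T}L=0$, so $g^{\rm T}\Pi=g^{\rm T}$ and $aN=g^{\rm T}Z$.

2) Here $L1_N=0$, so Lemma \ref{lem2} applies to $X^*-a1_N$ for every $a$. Taking $a=x_k^*$ for a leader $k$ gives the first claim. Taking $a$ midway between the smallest and largest leader values gives the second.
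\end{proof}

\subsection{Prescribed-time coordination with disturbances}

Choose $T_r,T_s>0$ and use $T=T_r+T_s$ in \eqref{eq:nom}. The sliding variables are
\begin{equation}\label{eq:sigma}
\sigma_k=x_k+\varsigma_k,\qquad\dot\varsigma_k=-u_k^{nom},
\end{equation}
with arbitrary $\varsigma_k(0)$. The protocol is
\begin{equation}\label{eq:smc}
u_k=u_k^{nom}-\mu_1\sign(\sigma_k)-\mu(t)\sigma_k,
\end{equation}
where $\mu(t)=\mu_2+\mu_3h_{T_r}(t)$, $\mu_1>\delta$, and $\mu_2,\mu_3>0$.

\begin{proposition}\label{prop2}
Every solution of \eqref{eq:can}, \eqref{eq:sigma}, \eqref{eq:smc} satisfies $\sigma(t)=0$ for all $t\ge T_r$.
\end{proposition}
\begin{proof}
The nominal input cancels, leaving
\begin{equation}\label{eq:reach}
\dot\sigma_k=d_k-\mu_1\sign(\sigma_k)-\mu(t)\sigma_k.
\end{equation}
Since $|d_k|<\mu_1$, we have $\frac{d}{dt}\sigma_k^2\le-2\mu(t)\sigma_k^2$ almost everywhere. Thus $|\sigma_k|$ is nonincreasing, and
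\[
|\sigma_k(t)|\le|\sigma_k(0)|e^{-\mu_2t}(1-t/T_r)^{\mu_3\kappa},\qquad t<T_r.
\]
The right side tends to zero as $t\uparrow T_r$.
\end{proof}

\begin{theorem}\label{thm2}
Let $\mathcal G$ be any fixed signed digraph, let $|d_k|\le\delta<\mu_1$ for all $k$, and put $Z=X(0)-\sigma(0)$. Under \eqref{eq:sigma} and \eqref{eq:smc}, the CAN \eqref{eq:can} settles at $X^*=\Pi Z$ in time $T_r+T_s$. All conclusions of Theorem \ref{thm1} and Corollary \ref{cor1} hold with this $Z$, under the same graph conditions.
\end{theorem}
\begin{proof}
For $t\ge T_r$, Proposition \ref{prop2} gives $X=-\varsigma$, and hence $\dot X=-\rho(t)LX$. By Proposition \ref{prop1}, $X$ settles at $-\Pi\varsigma(T_r)$ in time $T_r+T_s$. Since $\Pi\dot\varsigma=\rho(t)\Pi LX=0$, this point equals $-\Pi\varsigma(0)=\Pi Z$. The remaining conclusions concern only the vector $\Pi Z$ and have been proved for every $Z$.
\end{proof}

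\begin{remark}
Theorem \ref{thm2} contains Theorems 4--6 and Corollaries 6--10 of \cite{zhu}. It shows that the signed average in Corollary 6 there must be read as that of $X(0)-\sigma(0)$. The usual initialization of integral sliding mode control \cite{utkin}, $\sigma(0)=0$, yields the signed average of $X(0)$.
\end{remark}

\begin{remark}
Solutions exist for all initial data. A differential equation with a measurable, locally bounded right side has a local Filippov solution, which can be continued while it stays bounded \cite[\S7]{filippov}. As $|\sigma_k|$ is nonincreasing, \eqref{eq:reach} has a solution on $[0,T_r)$. It extends by zero because $d_k/\mu_1\in[-1,1]$. The linear equation $\dot\varsigma=\rho(t)L(\sigma-\varsigma)$ then determines $X=\sigma-\varsigma$ on $[0,T)$, and the proof of Proposition \ref{prop1} supplies its constant continuation.
\end{remark}

\section{Numerical Examples}\label{sec4}

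The following values are exact and require no simulation.

Example 1. Take $N=4$, $w_{12}=w_{41}=1$, $w_{21}=w_{43}=-1$, and all other weights zero. Then
\[
L=\begin{bmatrix}1&-1&0&0\\1&1&0&0\\0&0&0&0\\-1&0&1&2\end{bmatrix}.
\]
The CSC $\{1,2\}$ is structurally unbalanced, the CSC $\{3\}$ is structurally balanced, and agent 4 is a follower. Agent 3 does not move and $L\Pi=0$, so $\Pi Z=[0,0,z_3,-z_3/2]^{\rm T}$. From $X(0)=[1,2,4,3]^{\rm T}$, the nominal CAN therefore settles at $[0,0,4,-2]^{\rm T}$, a state of bipartite containment.

For $t<T$, one finds $x_1^2+x_2^2=5e^{-2s(t)}$ and
\[
u_1^2+u_2^2=10\rho(t)^2e^{-2\rho_1t}(1-t/T)^{2\rho_2\kappa}.
\]
The input is unbounded if $\rho_2\kappa<1$. The theorems above, like those of \cite{zhu}, concern the states and do not assert that the inputs are bounded.

Example 2. Keep this digraph and initial state, add any disturbances with $|d_k|\le1$, and use \eqref{eq:smc} with $\mu_1=2$. If $\sigma(0)=0$, the terminal state is again $[0,0,4,-2]^{\rm T}$. If instead $\varsigma(0)=0$, then $Z=0$ and every agent settles at zero, although one CSC is structurally balanced.

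\section{Conclusion}\label{sec5}

The prescribed-time coordination theorems of \cite{zhu} for single-integrator CANs have been proved from a row-sum identity, a maximum principle, a change of time, and a scalar reaching estimate. One argument covers every fixed signed digraph and gives the terminal state, both without disturbances and with disturbances bounded below the switching gain.

The change of time relies on a gain common to all agents, and Lemma \ref{lem1} relies on a fixed topology. Agent-dependent gains, switching topologies, and higher-order dynamics are not covered.

\begin{thebibliography}{99}

\bibitem{altafini} C. Altafini, ``Consensus problems on networks with antagonistic interactions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 4, 2013.

\bibitem{interval} D. Meng, M. Du, and Y. Jia, ``Interval bipartite consensus of networked agents associated with signed digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 12, 2016.

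\bibitem{containment} D. Meng, ``Bipartite containment tracking of signed networks,'' \emph{Automatica}, vol. 79, 2017.

\bibitem{pmc} A. V. Proskurnikov, A. Matveev, and M. Cao, ``Opinion dynamics in social networks with hostile camps: Consensus vs. polarization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 6, 2016; arXiv:1508.05034.

\bibitem{hendrickx} J. M. Hendrickx, ``A lifting approach to models of opinion dynamics with antagonisms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{du} W. Du, D. Meng, and M. Du, ``Characterization of collective behaviors for directed signed networks,'' arXiv:2105.02402, 2021.

\bibitem{sfd} P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, ``Edge-based synchronization over signed digraphs with multiple leaders,'' arXiv:2602.19933, 2026.

\bibitem{finite} D. Meng, Y. Jia, and J. Du, ``Finite-time consensus for multiagent systems with cooperative and antagonistic interactions,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 27, no. 4, 2016.

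\bibitem{fixed} D. Meng and Z. Zuo, ``Signed-average consensus for networks of agents: A nonlinear fixed-time convergence protocol,'' \emph{Nonlinear Dyn.}, vol. 85, 2016.

\bibitem{gong} X. Gong \emph{et al.}, ``Distributed prescribed-time interval bipartite consensus of multi-agent systems on directed graphs: Theory and experiment,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol. 8, no. 1, 2021.

\bibitem{wang} Y. Wang, Y. Song, D. J. Hill, and M. Krstic, ``Prescribed-time consensus and containment control of networked multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol. 49, no. 4, 2019.

\bibitem{zhu} Z.-H. Zhu, H. Wu, Z.-H. Guan, Z.-W. Liu, Y. Chen, and X. Zheng, ``Robust prescribed-time coordination control of cooperative-antagonistic networks with disturbances,'' arXiv:2210.11212, 2022.

\bibitem{yucelen} T. Yucelen, Z. Kan, and E. Pasiliao, ``Finite-time cooperative engagement,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 8, 2019.

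\bibitem{arabi} E. Arabi, T. Yucelen, and J. R. Singler, ``Further results on finite-time distributed control of multiagent systems with time transformation,'' in \emph{Proc. ASME Dynamic Systems and Control Conf.}, 2018.

\bibitem{bingol} \"O. Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.

\bibitem{taussky} O. Taussky, ``A recurring theorem on determinants,'' \emph{Amer. Math. Monthly}, vol. 56, no. 10, 1949.

\bibitem{veerman} J. J. P. Veerman and R. Lyons, ``A primer on Laplacian dynamics in directed graphs,'' arXiv:2002.02605, 2020.

\bibitem{utkin} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1996.

\bibitem{filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

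\end{thebibliography}
\end{document}
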